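# On the Leakage Envelope of the Gaussian Mechanism under Adaptive Threshold Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ i.i.d. unbounded secrets are perturbed by Gaussian noise, and that an analyst compares the noisy values with thresholds, adaptively and as often as desired. We determine the largest *pointwise maximal leakage* (PML) that the transcript can have with probability $\delta$. If the posterior variance of a secret never exceeds $3/4$ of the noise variance, this envelope is $\log(2/\delta)$ for $n=1$, and
$$n\Lambda+\sqrt{nV}\,\Phi^{-1}(1-\delta)+0.996\ldots\,(\rho n)^{1/3}+o(n^{1/3})$$
for large $n$, with explicit constants $\Lambda,V,\rho$. The first two terms come from clipping each noisy value. The cube-root term is the price of adaptivity: it is absent for non-adaptive queries, and it is attained by widening the clipping window until the leakage crosses its target. We also prove a composition bound for every $n$, and show that the constant $3/4$ cannot be increased.

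## I. Introduction

Pointwise maximal leakage assigns to each outcome $y$ of a privacy mechanism a number $\ell(X\to y)$, which bounds the advantage that an adversary gains about the secret $X$ by seeing $y$ [1], [2]. Under Gaussian noise this number is unbounded when the secret is, so one asks for a bound that fails with probability at most $\delta$. Processing the output can break such a bound. The *PML envelope* of Saeidian, Pinzón and Palamidessi [3] therefore takes the worst $\delta$-quantile of the leakage over post-processings.

Saeidian [4] studied this quantity for a single unbounded secret in Gaussian noise. By comparing the leakages of intervals, she arrived at the value $\log(2/\delta)$ under a bound on the posterior variance. This value is attained by reporting which tail, if any, contains the output. As Section II explains, the formula should be read as a statement about post-processings whose cells are intervals. These are the post-processings that one obtains by comparing the output with thresholds.

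We ask what becomes of $\log(2/\delta)$ when there are $n$ secrets. An analyst may then move between the noisy values, return to one already examined, and stop at a moment of their choice. The post-processing is thus a decision tree of arbitrary size. Which tree leaks the most, and does adaptivity help?

**Contributions.** Let $\varepsilon_n(\delta)$ be the envelope over all such trees. Under the variance condition of [4], we prove the following.

- For one secret, $\varepsilon_1(\delta)=\log(2/\delta)$ for every $\delta\in(0,1)$ (Theorem 1). The formula is that of [4], where $\delta$ is restricted.
- The expected leakage is maximized by *clipping* each output where its hazard rate reaches $e/(\sqrt{2\pi}\sigma_N)$. This gives $\varepsilon_n(\delta)\le n\Lambda+\sqrt{2n\log(1/\delta)}+\log(1/\delta)$, with the optimal $\Lambda$ (Theorem 2).
- Our main result is a three-term expansion of $\varepsilon_n(\delta)$. Adaptive queries exceed the best non-adaptive ones by $(0.996\ldots+o(1))(\rho n)^{1/3}$ (Theorem 3).
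- For Gaussian secrets, all three results fail once the signal-to-noise ratio exceeds $3$ (Proposition 1).

**Related works.** In [3], envelopes of composed mechanisms on finite alphabets are bounded through maximal leakage [5], which is infinite in our setting. From [4] we borrow the variance condition, the formula for the leakage of an interval, and the idea of following the sign of a derivative as an interval grows. Theorem 2 has the form of advanced composition in differential privacy [6], where other costs of adaptivity are known [7], [8].

Cube-root corrections governed by Brownian motion with parabolic drift are classical for the strength of fibre bundles. They are due to Barbour, Smith, Daniels and Skyrme [9]–[11], and Lemma 5 below is a version of their approximation. That theory concerns the maximum of one given process. The main work here is to show that no decision tree does better than one particular process.

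## II. Background

**Notation.** Logarithms are natural. We write $\varphi$, $\Phi$, $\bar\Phi=1-\Phi$ and $m=\varphi/\bar\Phi$ for the standard Gaussian density, distribution function, tail and hazard rate. Put
$$c=\frac1{\sqrt{2\pi}},\qquad \lambda=ec=1.084\ldots,\qquad q(L)=2\Phi(L/2)-1=c\int_0^Le^{-x^2/8}dx .$$
Intervals have positive, possibly infinite, length $|I|$, and we ignore their endpoints. The positive and negative parts of $x$ are $x_+$ and $x_-$.

Let $Y=X+N$, where $N\sim\mathcal N(0,\sigma_N^2)$ is independent of $X$. Except in Proposition 1, we assume
$$\operatorname{supp}(P_X)=\mathbb R,\qquad \operatorname{Var}[X\mid Y=y]\le\tfrac34\sigma_N^2\quad\text{for all }y. \tag{A}$$
A Gaussian secret satisfies (A) exactly when $\sigma_X^2\le3\sigma_N^2$. By the Brascamp–Lieb inequality, so does a secret with a smooth, positive, $\beta$-strongly log-concave density and $\beta^2\le3\sigma_N^2$ [4, Sec. III-C]. Leakage is invariant under scaling, so we take $\sigma_N=1$.

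Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. If $Z$ is a finite-valued function of $Y^n$, the PML of an outcome $z$ is [2]
$$\ell(z)=\log\sup_{x\in\mathbb R^n}\frac{\mathbb P\{Z=z\mid X^n=x\}}{\mathbb P\{Z=z\}} .$$
Its $\delta$-quantile is $\bar\varepsilon_Z(\delta)=\sup\{t\ge0:\mathbb P\{\ell(Z)>t\}\ge\delta\}$. A Gaussian puts the most mass on an interval when centred on it. Hence an outcome that corresponds to a box has leakage
$$\ell(I_1\times\dots\times I_n)=\sum_{i=1}^n\ell(I_i),\qquad \ell(I)=\log\frac{q(|I|)}{P_Y(I)}. \tag{1}$$

**Definition 1.** A *threshold tree* is a finite binary tree whose internal nodes ask questions of the form "is $Y_i\le t$?". Its output $Z$ is the leaf reached, that is, the transcript. The *threshold envelope* $\varepsilon_n(\delta)$ is the supremum of $\bar\varepsilon_Z(\delta)$ over all threshold trees. We write $\varepsilon_n^{\rm na}(\delta)$ for the supremum over trees that ask a fixed list of questions.

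Every node of a tree corresponds to a box, which we may assume has positive probability.

Some restriction on the post-processing is necessary, even for $n=1$. Divide $[-K,K]$ into $k$ equiprobable intervals, and join the $j$th of them to $(jK,(j+1)K)$. As $K\to\infty$, each of these $k$ sets has probability tending to $1/k$ and leakage tending to $\log k$. The envelope over all measurable maps is therefore infinite. In particular, Theorems 2 and 3 of [4] do not hold for all measurable maps, as they are stated there. We do not use those theorems.

## III. Threshold Envelope of the Gaussian Mechanism

### A. Properties of the Gaussian Mechanism

Let $f=e^{-U}$, $F$ and $\bar F=1-F$ be the density, distribution function and tail of $Y$. The density is smooth and $f\le c$. The identity $U''(y)=1-\operatorname{Var}[X\mid Y=y]$ (see [4, App. A]) turns (A) into
$$\tfrac14\le U''\le1 .$$
Define the hazard rates $h_+=f/\bar F$ and $h_-=f/F$. From
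$$\frac1{h_+(y)}=\int_0^\infty e^{U(y)-U(y+x)}dx \tag{2}$$
we get $h_+>U'$. Hence $h_+'=h_+(h_+-U')>0$, and $h_+(y)\to\infty$ as $y\to\infty$. Every statement about the right tail has a mirror image for the left tail.

**Lemma 1.** If $h_+(y)\ge m(z)/2$, then for all $x\ge0$,
$$\frac{\bar F(y+x)}{\bar F(y)}\le\frac{\bar\Phi(z+x/2)}{\bar\Phi(z)} .$$

*Proof:* The two sides are the tails of the densities $f(y+x)/\bar F(y)$ and $\varphi(z+x/2)/(2\bar\Phi(z))$ on $[0,\infty)$. The ratio of the first density to the second is log-concave, and it is at least $1$ at $x=0$. So the ratio is at least $1$ exactly on an initial interval, which gives the inequality. ∎

At the median $y_0$ we have $h_+=h_-=2f(y_0)<\lambda$. There are therefore unique points $a_-<y_0<a_+$ with $h_\pm(a_\pm)=\lambda$. We call $[a_-,a_+]$ the *core*. Since
$$\int_0^\infty e^{-x-x^2/8}dx=0.84\ldots<\frac1\lambda=0.92\ldots<\int_0^\infty e^{-x^2/2}dx=1.25\ldots,$$
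equation (2) and its mirror image give
$$-1<U'(a_-)<0<U'(a_+)<1. \tag{3}$$

The PML of the unprocessed output is $\ell_Y(y)=\log(c/f(y))$. If $Y$ is clipped to the core, its PML $\ell^*$ equals $\ell_Y(Y)$ on the core, $-\log\bar F(a_+)$ to the right of it, and $-\log F(a_-)$ to the left. Our constants are
$$\Lambda=\mathbb E[\ell^*],\qquad V=\operatorname{Var}[\ell^*]>0,\qquad \rho=\sum_{a\in\{a_-,a_+\}}\frac{f(a)}{\lambda-|U'(a)|}. \tag{4}$$

We record two computations that do not use the variance bound. Write $\mathbb E_I$ and $\operatorname{Var}_I$ for moments given $Y\in I$. For short intervals in a bounded region and $y\in I$, Taylor expansion gives
$$\mathbb E_I[\ell_Y]-\ell(I)=\log\frac{c|I|}{q(|I|)}-D\big(P_{Y\mid Y\in I}\,\|\,\mathrm{Unif}(I)\big)=\frac{1-U'(y)^2}{24}|I|^2+O(|I|^3). \tag{5}$$
Next, let $\chi=-1-\log\bar F=\ell_Y+\log(h_+/\lambda)$ and $u=\int_Ih_+$. Given $Y\in I$, the variable $\chi(Y)-\chi(\inf I)$ is standard exponential conditioned to be below $u$. Therefore
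$$\mathbb E_I[\chi]-\ell(I)=\log\frac{1-e^{-u}}{q(|I|)}-\frac u{e^u-1},\qquad \operatorname{Var}_I[\chi]=1-\frac{u^2e^u}{(e^u-1)^2}. \tag{6}$$
When $\sup I=\infty$, these two quantities are $0$ and $1$.

### B. A Single Secret

**Theorem 1.** Under (A), $\varepsilon_1(\delta)=\log(2/\delta)$ for all $\delta\in(0,1)$.

*Proof:* The two tails of probability $\delta/2$ give the lower bound.

On at least one side of $y_0$ we have $f(y)\le f(y_0)e^{-(y-y_0)^2/8}$. Integrating over that side gives $h_\pm(y_0)=2f(y_0)\ge c=m(0)/2$. By Lemma 1 with $z=0$,
$$P_Y(\alpha,\alpha+L)\ge\bar F(\alpha)\,q(L)\qquad\text{for }\alpha\ge y_0,$$
and the mirror bound holds on the left. If $I$ contains $y_0$, split it there and use the subadditivity of $q$ to get $\ell(I)\le\log2$. In every case,
$$\ell(I)\le-\log\min\{F(y),\bar F(y)\}\qquad\text{for all }y\in I.$$
Since $F(Y)$ is uniform, every tree satisfies $\mathbb P\{\ell(Z)>t\}\le2e^{-t}$. ∎

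### C. Many Secrets

To add up leakages across coordinates, we bound $\ell(I)$ by the average of a single function over $I$. Define
$$g=\log\frac{\max\{h_+,h_-\}}\lambda,\qquad \psi_\theta=\ell_Y+(g+\theta)_+,\qquad \psi=\psi_0 .$$
Thus $\psi=\ell_Y$ on the core and $\psi=\chi$ to its right. Let $p$ be the probability that $Y$ lies outside the core. By (6), $\ell^*$ is the conditional mean of $\psi(Y)$ given the clipped output, and
$$\mathbb E[\psi(Y)]=\Lambda,\qquad\operatorname{Var}[\psi(Y)]=V+p .$$

**Lemma 2.** For every interval $I$,
$$\Delta(I):=\mathbb E_I[\psi]-\ell(I)\ge0 .$$
Equality holds if and only if $I$ is a half-line disjoint from $(a_-,a_+)$.

*Proof:* See Appendix A. ∎

Up to a constant, $\psi$ is an information content. Let $T(y)=\int_0^y\max\{\lambda,h_+,h_-\}$. The density of $T(Y)$ at the point $T(y)$ is $e^{-1-\psi(y)}$. The slope of $\psi\circ T^{-1}$ is $-1$ on the left tail, $U'/\lambda$ on the core, and $1$ on the right tail. By (3), $T(Y)$ is therefore log-concave.

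If a real random variable $W$ has a log-concave density $f_W$, then $\iota=-\log f_W(W)$ satisfies $\operatorname{Var}[\iota]\le1$ and $\mathbb E e^{t(\iota-\mathbb E\iota)}\le e^{-t}/(1-t)$ for $t<1$ [12, Thms. 2.3 and 4.1]. Applying this to $T(Y)$ and to its restrictions to intervals gives
$$v(I):=\operatorname{Var}_I[\psi]\le1,\qquad \mathbb Ee^{t(\psi(Y)-\Lambda)}\le\frac{e^{-t}}{1-t}\quad(t<1). \tag{7}$$

**Theorem 2.** Under (A), the supremum of $\mathbb E[\ell(Z)]$ over threshold trees is $n\Lambda$. Moreover, for all $n\ge1$ and $\delta\in(0,1)$,
$$\varepsilon_n(\delta)\le n\Lambda+\sqrt{2n\log\tfrac1\delta}+\log\tfrac1\delta .$$

*Proof:* Given that $Y^n$ lies in a box, $Y_i$ has law $P_Y(\cdot\mid I_i)$. By (1) and Lemma 2,
$$\ell(Z)\le\mathbb E\Big[\sum_i\psi(Y_i)\,\Big|\,Z\Big].$$
Hence $\mathbb E[\ell(Z)]\le n\Lambda$. By (5), this value is approached by clipping each $Y_i$ and quantizing the core finely.

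For $0<t<1$, Jensen's inequality and (7) give $\log\mathbb Ee^{t(\ell(Z)-n\Lambda)}\le nt^2/(2(1-t))$. Chernoff's bound with $t/(1-t)=\sqrt{2x/n}$ yields $\mathbb P\{\ell(Z)>n\Lambda+\sqrt{2nx}+x\}\le e^{-x}$ for all $x>0$. ∎

For a two-sided standard Brownian motion $W$, the variable $\max_t(W(t)-t^2/2)$ has a finite second moment, and its mean is [11], [13]
$$\mu=0.996193\ldots$$

**Theorem 3.** Assume (A), fix $\delta\in(0,1)$, and let $z_\delta=\Phi^{-1}(1-\delta)$. As $n\to\infty$,
$$\varepsilon_n(\delta)=n\Lambda+z_\delta\sqrt{nV}+\mu(\rho n)^{1/3}+O(n^{3/10}\log n),$$
$$\varepsilon_n^{\rm na}(\delta)=n\Lambda+z_\delta\sqrt{nV}+O(n^{3/10}\log n).$$

To see where the exponent comes from, move the clipping levels by $\theta$. This lowers the mean leakage by order $n\theta^2$, but changes the realized leakage by a random amount of order $\sqrt{n|\theta|}$. An analyst who chooses when to stop can profit from this randomness for $|\theta|$ up to order $n^{-1/3}$.

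The proof uses three lemmas. The first refines Lemma 2 by accounting for the variance of $\psi$ that an interval leaves unresolved.

**Lemma 3.** There are $C,\theta_*>0$ such that the following hold for $|\theta|\le\theta_*$.

(i) Every interval satisfies $\ell(I)\le\mathbb E_I[\psi_\theta]-\theta v(I)+C|\theta|^3$.

(ii) If $I$ is one of the two half-lines that form $\{g>-\theta\}$, then $\ell(I)=\mathbb E_I[\psi_\theta]-\theta$ and $|v(I)-1|\le C\theta^2$. If $I\subset\{g\le-\theta\}$, then $|\ell(I)-\mathbb E_I[\psi_\theta]|+v(I)\le C|I|^2$.

*Proof:* See Appendix B. ∎

Given a tree, let $Z_k$ be the node reached after $k$ questions, with the process staying put at a leaf. Let $\prod_iI_{i,k}$ be its box, and put
$$M_k=\sum_i\big(\mathbb E_{I_{i,k}}[\psi]-\Lambda\big),\qquad R_k=\sum_iv(I_{i,k}).$$

**Lemma 4.** The process $(Z_k)$ can be coupled with a standard Brownian motion $B$ and random times $\tau_k\ge0$ so that $M_k=B(\tau_k)$ and
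$$\mathbb E\max_k\big(\tau_k+R_k-n(V+p)\big)^2\le Cn ,$$
where $C$ depends only on $P_X$.

*Proof:* See Appendix C-A. ∎

Let $\vartheta=n^{-3/10}$ and $s_n=n\rho\vartheta$. For $n$ so large that $s_n<nV$, define
$$H(s)=\max_{|\theta|\le\vartheta}\Big(-\theta s-\frac{n\rho\theta^2}2\Big),\qquad \Xi=\max_{|s|\le s_n}\Big(B(nV+s)-\frac{s^2}{2n\rho}\Big).$$

**Lemma 5.** With probability $1-O(n^{-1})$, we have $\sup_{t\ge0}\big(B(t)-H(t-nV)\big)=\Xi$. Also, uniformly in $x$,
$$\mathbb P\{\Xi>x\}=\bar\Phi\Big(\frac{x-\mu(\rho n)^{1/3}}{\sqrt{nV}}\Big)+O(n^{-3/10}).$$

*Proof:* See Appendix C-B. ∎

*Proof of Theorem 3:* Implied constants depend only on $P_X$ and $\delta$, and never on the tree.

Let $G(\theta)=\mathbb P\{g(Y)>-\theta\}$. Since $|g'(a_\pm)|=\lambda-|U'(a_\pm)|$, we have $G(\theta)=p+\rho\theta+O(\theta^2)$. Put
$$D=\sup_\theta\Big|\sum_i\mathbf 1\{g(Y_i)>-\theta\}-nG(\theta)\Big|,\qquad D_k=\mathbb E[D\mid Z_k].$$
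The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that $\mathbb P\{D>t\}\le2e^{-2t^2/n}$. Hence $\mathbb E D^2\le n$, and Doob's inequality gives $\mathbb E\max_kD_k^2\le4n$. As $D_k$ is a function of the node, it is also defined in the coupling of Lemma 4.

By Markov's inequality, outside an event of probability $O(n^{-1/5})$,
$$D_k\le n^{3/5}\quad\text{and}\quad|\tau_k+R_k-n(V+p)|\le n^{3/5}\qquad\text{for all }k. \tag{8}$$
For any fixed $C$, the reflection principle and a union bound show that, outside an event of probability $O(n^{-1})$,
$$|B(t)-B(t')|\le n^{3/10}\log n\qquad\text{if }t,t'\le Cn\text{ and }|t-t'|\le Cn^{3/5}. \tag{9}$$
We work outside these events and the exceptional event of Lemma 5.

Since $\psi_\theta-\psi=\int_0^\theta\mathbf 1\{g>-r\}\,dr$, the sum $\sum_i\mathbb E_{I_{i,k}}[\psi_\theta-\psi]$ is within $|\theta|D_k$ of $n\int_0^\theta G$. Combining this with (8), we obtain, simultaneously for all $k$ and all $|\theta|\le\vartheta$,
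$$\sum_i\big(\mathbb E_{I_{i,k}}[\psi_\theta]-\theta v(I_{i,k})\big)=n\Lambda+B(\tau_k)+\theta(\tau_k-nV)+\frac{n\rho\theta^2}2+O(n^{3/10}). \tag{10}$$

*Upper bound.* Let $\tau$ be the time at which the leaf is reached. Apply Lemma 3(i) to each side of its box, and minimize (10) over $\theta$. Since $n\vartheta^3=n^{1/10}$, we get
$$\ell(Z)\le n\Lambda+B(\tau)-H(\tau-nV)+O(n^{3/10})\le n\Lambda+\Xi+O(n^{3/10}). \tag{11}$$
An error of $O(n^{-1/5})$ in probability moves the $\delta$-quantile of $\mathcal N(0,nV)$ by $O(n^{3/10})$. Lemma 5 thus gives the upper bound on $\varepsilon_n(\delta)$.

*Lower bound.* Let $\theta_j=\vartheta(1-j/n)$ for $j=0,\dots,2n$. The intervals $\{g\le-\theta_j\}$ increase with $j$. Choose a finite grid of mesh at most $1/n$ on the largest one, containing the endpoints of all of them. Let the partition $\pi_j$ consist of the two half-lines forming $\{g>-\theta_j\}$ and the grid cells between them. Then $\pi_{j+1}$ refines $\pi_j$.

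Consider the tree that, in round $j$, locates every $Y_i$ in $\pi_j$. Let $k_j$ be the step at which this round ends, and $\ell_j$ the leakage of the box known at that time. Given a target $t$, prune the tree after the first round with $\ell_j>t$. The pruned tree satisfies
$$\mathbb P\{\ell(Z)>t\}=\mathbb P\{\max_j\ell_j>t\}. \tag{12}$$

We apply (8)–(10) to the unpruned tree. After round $j$, the number of coordinates in the half-lines is within $D_{k_j}$ of $nG(\theta_j)$. Lemma 3(ii) gives $R_{k_j}=np+n\rho\theta_j+O(n^{3/5})$, and so
$$\tau_{k_j}=nV-n\rho\theta_j+O(n^{3/5}).$$
Lemma 3(ii) also shows that $\ell_j$ is within $O(n^{1/10})$ of the left side of (10) at $k=k_j$ and $\theta=\theta_j$. Using (9),
$$\ell_j=n\Lambda+B(nV-n\rho\theta_j)-\frac{n\rho\theta_j^2}2+O(n^{3/10}\log n). \tag{13}$$
The points $-n\rho\theta_j$ form a grid of spacing $\rho\vartheta$ on $[-s_n,s_n]$. By (9) again, $\max_j\ell_j=n\Lambda+\Xi+O(n^{3/10}\log n)$. Now take
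$$t=n\Lambda+z_\delta\sqrt{nV}+\mu(\rho n)^{1/3}-C'n^{3/10}\log n$$
with $C'$ large. By Lemma 5, the probability in (12) is at least $\delta$ for large $n$.

*Non-adaptive questions.* The lower bound is (13) with $j=n$, where $\theta_j=0$.

For the upper bound, the final value $R$ of $R_k$ is now a sum of independent variables in $[0,1]$. Put $\bar\tau=n(V+p)-\mathbb ER$, which lies in $[0,n(V+p)]$ by the law of total variance. By (8) and Chebyshev's inequality, $|\tau-\bar\tau|\le2n^{3/5}$ outside an event of probability $O(n^{-1/5})$. Since $H$ is $\vartheta$-Lipschitz, (9) and the first inequality in (11) give
$$\bar\varepsilon_Z(\delta)\le n\Lambda+z_\delta\sqrt{\bar\tau}-H(s)+O(n^{3/10}\log n),\qquad s=\bar\tau-nV.$$
We have $|\sqrt{\bar\tau}-\sqrt{nV}|\le|s|/\sqrt{nV}$. Choosing $|\theta|=|z_\delta|/\sqrt{nV}$ in the definition of $H$ gives $H(s)\ge|z_\delta s|/\sqrt{nV}-O(1)$. Hence $z_\delta\sqrt{\bar\tau}-H(s)\le z_\delta\sqrt{nV}+O(1)$. ∎

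### D. Gaussian Secrets

Let $X$ be Gaussian with $\mathrm{snr}=\sigma_X^2/\sigma_N^2$, and let $z$ solve $m(z)=\lambda\sqrt{1+\mathrm{snr}}$. Then $p=2\bar\Phi(z)$, and (4) gives
$$\Lambda=p\log\frac2p+\frac{1-p}2\log\big(e(1+\mathrm{snr})\big)-z\varphi(z),\qquad\rho=\frac{2\varphi(z)}{m(z)-z}.$$
For $\mathrm{snr}=1$, the output is clipped at about $1.01$ standard deviations. The three coefficients in Theorem 3 are then $\Lambda\approx0.920$, $\sqrt V\approx0.643$ and $\mu\rho^{1/3}\approx0.967$. For comparison, the unprocessed output has mean leakage $0.847$ per secret.

**Proposition 1.** Let $X$ be Gaussian with $\mathrm{snr}>3$. For every $\delta\in(0,1)$,
$$\varepsilon_1(\delta)>\log\frac2\delta\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\varepsilon_n^{\rm na}(\delta)}n>\Lambda .$$

*Proof:* Fix $\alpha$ and let $I=(\alpha,\alpha+L)$ with $L\to\infty$. Then $u=\int_Ih_+\sim L^2/(2(1+\mathrm{snr}))$, while $1-q(L)\le e^{-L^2/8}$. So $q(L)>1-e^{-u}$ for large $L$, that is, $\ell(I)>-\log\bar F(\alpha)$. Splitting each tail of probability $\delta/2$ in this way gives four cells with leakage above $\log(2/\delta)$.

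For the second claim take $\alpha=a_+$. Then (6) gives $\Delta(I)<0$. Consider the quantizer whose cells are $I$, the two remaining half-lines, and a fine grid on the core. By (5) and (6), its mean leakage exceeds $\Lambda$. Apply it to every coordinate and use the law of large numbers. ∎

## IV. Discussion and Conclusions

The variance condition of [4] has a sharp meaning for threshold queries. For Gaussian secrets, it describes exactly when $\log(2/\delta)$ is the envelope of one release, and exactly when the clipping rate $\Lambda$ is the rate for many releases. The worst post-processing differs in the two cases. For one secret it isolates two tails whose size depends on $\delta$. For many secrets it clips near levels that do not depend on $\delta$, and it uses $\delta$ only to decide when to stop.

These guarantees concern the full transcript. Merging leaves can create disconnected cells like those of Section II, for which no finite bound holds.

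Two questions remain. The first is to identify the worst quantizer when $\mathrm{snr}>3$. The second concerns partitions into boxes that do not come from a tree. The proof of Theorem 2 covers them, but Lemma 4 uses the tree, and we do not know whether they have the same cube-root term.

## Appendix A: Proof of Lemma 2

We have $\psi\ge\chi$, with equality exactly on $[a_+,\infty)$. Together with (6) and reflection, this settles unbounded intervals.

Let $I$ be bounded. The differential entropy of $T(Y)$ given $Y\in I$ is $1+\mathbb E_I[\psi]+\log P_Y(I)$. We must therefore show that this entropy exceeds $1+\log q(|I|)$.

### A. Reduction to a One-Parameter Family

We use the following *steepening* fact. Suppose $\phi$ and $\zeta$ are bounded non-decreasing functions on a bounded interval. Then the entropy of the density proportional to $e^{-\phi-r\zeta}$ is non-increasing in $r\ge0$. Indeed, its derivative is $-\operatorname{Cov}(\phi+r\zeta,\zeta)$, and two non-decreasing functions have non-negative covariance.

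By reflection, assume $\psi(\sup I)\ge\psi(\inf I)$. The function $\psi$ strictly decreases and then strictly increases, and by (3) its minimum lies in the core. Let
$$I_2=\{y\in I:y>a_+,\ \psi(y)>\psi(\inf I)\},\qquad I_1=I\setminus I_2 .$$
Then $I_2$ is a possibly empty final segment of $I$, and it carries the largest values of $\psi$ on $I$.

Replace $\psi\circ T^{-1}$ on $T(I)$ by its increasing rearrangement on $[0,|T(I)|]$. This preserves the entropy. On the final stretch, of length $|T(I_2)|$, the rearrangement has slope $1$. On the initial stretch its slope is at most $1/\lambda$, for two reasons:

- Values below $\psi(\inf I)$, other than the minimum, are taken twice, with slopes of modulus at most $1$. The rearranged slope there is at most $1/2<1/\lambda$.
- Values above $\psi(\inf I)$ that are taken in $I_1$ are taken in the core, where (3) applies.

By steepening, we may replace the slope on the initial stretch by exactly $1/\lambda$.

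We now change variables. Let $x_1=|T(I_1)|/\lambda\ge|I_1|$, let $z_0>0$ solve $m(z_0)=2\lambda$, and set
$$\omega(x)=\begin{cases}\lambda,&0\le x\le x_1,\\ \frac12m\big(z_0+\frac{x-x_1}2\big),&x>x_1.\end{cases}$$
Since $h_+\ge\lambda$ on $I_2$, Lemma 1 gives $|T(I_2)|=\int_{I_2}h_+\ge\int_{x_1}^{x_1+|I_2|}\omega$. Hence $|T(I)|=\int_0^{x^*}\omega$ for some $x^*\ge|I|$.

Under the substitution $t=\int_0^x\omega$, the steepened function becomes, up to a constant, the continuous function $\Psi$ with $\Psi(0)=0$, $\Psi'=1$ on $(0,x_1)$, and $\Psi'=\omega$ on $(x_1,\infty)$. Define
$$\Pi(x)=\int_0^x\omega e^{-\Psi},\qquad\bar\Psi(x)=\frac1{\Pi(x)}\int_0^x\Psi\omega e^{-\Psi},\qquad J=\Pi e^{\bar\Psi}.$$
The entropy of the steepened density is $\log J(x^*)$. It thus suffices to prove, for every $x_1\ge0$, that
$$J(x)>e\,q(x)\qquad\text{for all }x>0. \tag{14}$$

### B. Proof of (14)

Let $d=\Psi-\bar\Psi\ge0$. Then $\bar\Psi'=d\,\Pi'/\Pi$ and $J'=\omega(1+d)e^{-d}>0$. Since $eq'(x)=\lambda e^{-x^2/8}$, the derivative of $J-eq$ has the sign of
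$$\Theta=\log\frac\omega\lambda+\log(1+d)-d+\frac{x^2}8 .$$
We have $J(0+)=0=q(0)$. Also $J(\infty)\ge e$, since steepening to slope $1$ throughout gives a truncated standard exponential law, whose entropy tends to $1$.

*The range $0<x\le x_1$.* Here $1+d=x/(1-e^{-x})$. With $r=x/2$,
$$\Theta=\frac{r^2}2-\log\frac{\sinh r}r-(r\coth r-1)>0,$$
because $\log(\sinh r/r)<r^2/6$ and $r\coth r-1<r^2/3$. So (14) holds on this range.

If $x_1>9/2$, then
$$J(9/2)=e\lambda(1-e^{-9/2})\exp\Big(-\frac{9/2}{e^{9/2}-1}\Big)>1.01\,e .$$
Since $J$ increases, (14) then holds everywhere. So assume $x_1\le9/2$, which gives $1+d(x_1)<4.6<4\lambda^2$.

*The range $x>x_1$.* We claim that $\Theta$ is strictly concave here. Write
$$\Theta=\Big(\log\frac{\omega e^{-\Psi}}\lambda+\frac{x^2}8\Big)+A,\qquad A=\bar\Psi+\log(1+d).$$
The function $\omega e^{-\Psi}$ is proportional to $\varphi(z_0+(x-x_1)/2)$, so the bracket is affine. Put $\nu=d\,e^{-\Psi}/\Pi\ge0$. Differentiation gives
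$$d'=\omega(1-\nu),\qquad(\nu d)'=\omega(2\nu-3\nu^2-\nu d),\qquad A'=\omega\frac{1+\nu d}{1+d}>0 .$$
It follows that
$$(\log A')'=\frac{\omega'}\omega-\omega K,\qquad K=\frac{1+(d^2-3)\nu+(3+2d)\nu^2}{(1+d)(1+\nu d)} .$$

We next show that $K\ge1/\max\{4,1+d\}$. If $d\ge3$, the numerator is at least $1+\nu d$, as needed. If $d\le3$, the inequality $K\ge1/4$ is equivalent to
$$(3-d)-b\nu+(12+8d)\nu^2\ge0,\qquad b=12+d-3d^2 .$$
This is clear when $b\le0$. When $b>0$, it follows from
$$4(3-d)(12+8d)-b^2=24d+3d^2(b+1+d)\ge0 .$$

The Gaussian hazard rate $m$ is convex with $m'<1$ [15], and $m'(0)=2/\pi$. Thus $1/8<\omega'<1/4$. The lower bound gives $(4\omega^2)'>\omega\ge d'$, so the inequality $4\omega^2>\max\{4,1+d\}$, valid at $x_1$, persists. The upper bound then gives
$$\frac{\omega'}\omega<\frac1{4\omega}\le\omega K .$$
Hence $A''<0$, which proves the claim.

Finally, $\Theta$ is positive just to the right of $x_1$. For $x_1>0$ this follows by continuity. For $x_1=0$ it follows from $\Theta=\log(\omega/\lambda)+O(x^2)$ and $\omega'(0)>0$. So $\Theta$ is either positive throughout, or first positive and then negative. Thus $J-eq$ increases from $0$, and then possibly decreases strictly to a non-negative limit. This proves (14). ∎

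## Appendix B: Proof of Lemma 3

Let $I=(\alpha,\beta)$ with $\alpha\ge y_0$ and $\beta\ge a_++1$, and put $\eta=(a_+-\alpha)_+$. On $I$,
$$\psi_\theta=\chi+\theta+(g+\theta)_- . \tag{15}$$
The function $\psi-\chi=g_-$ is $O(\eta)$ on $I$, and it vanishes outside $(\alpha,a_+)$. If $\eta>0$, that set has conditional probability $O(\eta)$, and $\chi-\mathbb E_I[\chi]$ is uniformly bounded on it. Hence
$$|v(I)-\operatorname{Var}_I[\chi]|\le C_1\eta^2 . \tag{16}$$

*Part (ii).* On the right half-line of $\{g>-\theta\}$ we have $(g+\theta)_-=0$ and $\eta=O(|\theta|)$. The claim follows from (6), (15) and (16), and the left half-line is symmetric. On $\{g\le-\theta\}$ we have $\psi_\theta=\ell_Y$. The claim there follows from (5) and the local Lipschitz continuity of $\psi$.

*Part (i).* Suppose it fails. Then there are $\theta_k\to0$ and intervals $I_k=(\alpha_k,\beta_k)$ with
$$E_k:=\mathbb E_{I_k}[\psi_{\theta_k}]-\theta_kv(I_k)-\ell(I_k)<-k|\theta_k|^3 . \tag{17}$$
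Since $|\psi_\theta-\psi|\le|\theta|$ and $v\le1$, we have $0\le\Delta(I_k)\le2|\theta_k|\to0$. Pass to a subsequence on which $\alpha_k\to\alpha$ and $\beta_k\to\beta$ in $[-\infty,\infty]$.

Suppose first that $\alpha=\beta$ is finite. By (5), $\Delta(I_k)\to g(\alpha)_+$, so $\alpha$ is in the core and $|U'(\alpha)|<1$. Now $\psi_\theta\ge\ell_Y$ and $v(I_k)=O(|I_k|^2)$. Thus (5) gives $E_k>0$ for large $k$, contradicting (17).

If $\alpha<\beta$, dominated convergence gives $\Delta((\alpha,\beta))=0$, and the equality case of Lemma 2 applies. Up to reflection, all remaining cases therefore have $\beta=\infty$ and $\alpha\in[a_+,\infty]$. Put
$$L_k=|I_k|,\qquad u_k=\int_{I_k}h_+,\qquad\Delta_k^+=\mathbb E_{I_k}[\chi]-\ell(I_k).$$

We first show that $u_k\to\infty$. This is clear if $\alpha<\infty$. If $\alpha=\infty$, then $\Delta_k^+=\Delta(I_k)$ for large $k$, and this tends to $0$. On the other hand, (6) and $q(L_k)\le cL_k\le cu_k/h_+(\alpha_k)$ give
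$$\Delta_k^+\ge\log\frac{h_+(\alpha_k)}{\lambda}+\log\frac{1-e^{-u_k}}{u_k}.$$
Since $h_+(\alpha_k)\to\infty$, this forces $u_k\to\infty$.

Next we show that, for large $k$,
$$\Delta_k^+\ge1-\operatorname{Var}_{I_k}[\chi]\ge0 . \tag{18}$$
Both quantities vanish if $I_k$ is unbounded, so consider bounded $I_k$. By (3), $U'(\alpha_k)\ge\gamma:=U'(a_+)/2>0$ for large $k$. Since $h_+>U'$, we get $u_k\ge\gamma L_k+L_k^2/8$. Let $L_k'\ge L_k$ solve $u_k=\gamma L_k'+L_k'^2/8$, so that $L_k'\sim\sqrt{8u_k}$. For an absolute constant $c_1>0$,
$$-\log q(L_k)\ge2\bar\Phi(L_k'/2)\ge c_1\frac{e^{\gamma L_k'}}{1+L_k'}\,e^{-u_k}.$$
The ratio of the right side to $u_k^2e^{-u_k}$ tends to infinity. So (18) follows from (6).

Finally, let $\eta_k=(a_+-\alpha_k)_+\to0$. By (15), (16) and (18), for large $k$,
$$E_k=\Delta_k^++\theta_k(1-v(I_k))+\mathbb E_{I_k}[(g+\theta_k)_-]\ge\mathbb E_{I_k}[(g+\theta_k)_-]-C_1|\theta_k|\eta_k^2 .$$
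Recall that $g(a_+)=0<g'(a_+)$, and fix a large constant $C_2$. If $\eta_k>C_2|\theta_k|$, then $(g+\theta_k)_-$ is at least a constant multiple of $\eta_k$ on the left half of $(\alpha_k,a_+)$. The expectation is then at least a constant multiple of $\eta_k^2$, so $E_k\ge0$ for large $k$. Otherwise, $E_k\ge-C_1C_2^2|\theta_k|^3$. Both conclusions contradict (17). ∎

## Appendix C: The Brownian Approximation

### A. Proof of Lemma 4

We use Skorokhod's embedding. At each internal node, the increment $\xi$ of the martingale $M$ has mean zero and takes one value for each answer. Run $B$ until its increment first equals one of these two values, and move to the corresponding child. If both values are zero, use no time and choose the child with an independent coin of the correct bias. This reproduces the law of $(Z_k)$ and gives $M_k=B(\tau_k)$. The conditional expected duration of a step is $\mathbb E[\xi^2\mid Z_k]$.

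Let $\tau_{i,k}$ be the part of $\tau_k$ spent on questions about $Y_i$. By the law of total variance, such a question lowers $v(I_{i,k})$ by $\mathbb E[\xi^2\mid Z_k]$ in conditional mean. Hence
$$Q_{i,k}=\tau_{i,k}+v(I_{i,k})-(V+p)$$
is a martingale in $k$ that starts at $0$. At each step at most one of these $n$ martingales moves, so they are orthogonal.

Integrate against $dB$ the indicator of the times spent on $Y_i$. At time $\tau_k$, this stochastic integral equals $\mathbb E_{I_{i,k}}[\psi]-\Lambda$, and its quadratic variation is $\tau_{i,k}$. The Burkholder–Davis–Gundy and Jensen inequalities give
$$\mathbb E\tau_{i,k}^2\le C\,\mathbb E\big(\mathbb E_{I_{i,k}}[\psi]-\Lambda\big)^4\le C\,\mathbb E(\psi(Y)-\Lambda)^4,$$
which is finite by (7). Since $v\le1$, we obtain $\mathbb E(\sum_iQ_{i,k})^2\le C'n$ for every $k$. Doob's inequality completes the proof. ∎

### B. Proof of Lemma 5

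Extend $W(s)=B(nV+s)-B(nV)$, $s\ge-nV$, to a two-sided Brownian motion. For $|s|\le s_n$ we have $H(s)=s^2/(2n\rho)$. For $|s|>s_n$,
$$\frac{s^2}{2n\rho}\ge H(s)=\vartheta|s|-\frac{\vartheta s_n}2\ge\frac{\vartheta(s_n+|s|)}4 .$$
A Brownian motion meets the line $a+bs$, with $a,b>0$, with probability $e^{-2ab}$. So, outside an event of probability at most $2\exp(-\rho n^{1/10}/8)$, we have $W(s)<H(s)$ for all $|s|>s_n$. Comparing with $s=0$ proves the first claim.

Outside the same event, $\Xi-B(nV)$ equals $\max_{s\in\mathbb R}(W(s)-s^2/(2n\rho))$, and it always lies between $0$ and this maximum. By Brownian scaling, the maximum has the law of $(\rho n)^{1/3}\max_t(W(t)-t^2/2)$. The Cauchy–Schwarz inequality gives $\mathbb E\Xi=\mu(\rho n)^{1/3}+o(1)$.

Write $\Xi=B(nV-s_n)+\Xi'$. The two terms are independent, and $\mathbb E\Xi'=\mathbb E\Xi$. Moreover,
$$|\Xi'|\le\max_{|s|\le s_n}|B(nV+s)-B(nV-s_n)|,$$
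so $\mathbb E\Xi'^2\le8s_n$ by Doob's inequality. Now expand
$$\mathbb P\{\Xi>x\}=\mathbb E\,\bar\Phi\Big(\frac{x-\Xi'}{\sqrt{nV-s_n}}\Big)$$
around $\mathbb E\Xi'$. The first-order term has mean zero, and the remainder is $O(s_n/n)=O(n^{-3/10})$. Replacing $\mathbb E\Xi'$ by $\mu(\rho n)^{1/3}$ costs $o(n^{-1/2})$. Replacing $nV-s_n$ by $nV$ costs $O(s_n/n)$, because $z\varphi(z)$ is bounded. All these errors are uniform in $x$. ∎
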